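\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Global Finite-Time Output Regulation by\\ Continuous Periodic Nonadaptive Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies global robust output regulation of smooth nonlinear systems in output-feedback form with arbitrary relative degree. The model is known up to parameters in a compact set, and the high-frequency gain is an unknown constant with known positive bounds. We assume that the exosystem, which may be nonlinear, evolves in a compact set, and that the inverse dynamics are input-to-state practically stable. We prove that a finite-dimensional nonadaptive error feedback, continuous in all its arguments and periodic in time, makes the tracking error identically zero after a finite time, from every initial state. The settling time is bounded on bounded sets of initial states, and the closed loop has a globally asymptotically stable compact set with a strict Lyapunov function. No solution of the regulator equations, polynomial steady-state input or excitation condition is required. The readout maps of the internal model come from an extension theorem and are not given in closed form. No locally Lipschitz regulator has the same finite-time property.
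\end{abstract}

\section{Introduction}

Output regulation asks for a feedback that tracks references and rejects disturbances generated by an exosystem, despite uncertainty in the plant. For nonlinear plants, the main difficulty is to reproduce the unknown input that holds the error at zero. Most designs therefore restrict this input, by requiring it to be a trigonometric polynomial \cite{LCH} or to solve a known differential equation with locally Lipschitz right-hand side \cite{BI}.

Marconi, Praly and Isidori \cite{MPI} removed such restrictions with a generic internal model, which consists of a linear filter and a continuous readout. Their result is semiglobal and asymptotic. Global results for output-feedback systems keep a structural condition on the steady-state input, both in adaptive designs \cite{LCH,XD} and in designs based on the generic internal model \cite{WGCB,WGB24}. Without such a condition, Messineo \cite{Mes} obtains global convergence to a small residual set. Higher-order sliding modes give exact tracking without an internal model \cite{Lev}, globally for some classes of plants \cite{OEF}, but these controllers have discontinuous right-hand sides.

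The closest result is the main theorem of Wang, Guay and Braatz \cite{WGB}. It gives global asymptotic regulation at arbitrary relative degree by a nonadaptive controller that uses the value of the high-frequency gain. Its assumptions are:
\begin{enumerate}
\item[(a)] the exosystem is linear, with simple imaginary eigenvalues;
\item[(b)] the regulator equations have a smooth solution;
\item[(c)] the inverse dynamics are input-to-state stable about that solution, with a dissipation rate that is at least quadratic near it;
\item[(d)] the steady-state input is polynomial in the exogenous state;
\item[(e)] every mode of the steady-state generator is excited.
\end{enumerate}

The present article treats the same plants. We drop (b), (d) and (e), replace (a) by boundedness of the exosystem, and replace (c) by input-to-state \emph{practical} stability. Only bounds on the high-frequency gain are used. The conclusion is also stronger, since the error vanishes identically after a finite time. Global asymptotic stability and a strict Lyapunov function are retained, for a compact set on which the error is zero. We know of no earlier theorem that gives even global asymptotic regulation by a continuous finite-dimensional controller under these hypotheses. In exchange, our regulator is time-periodic and only continuous, whereas that of \cite{WGB} is time-invariant and smooth. The loss of Lipschitz continuity is unavoidable for the finite-time conclusion.

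The design divides time into unit windows. On one window, a control law with access to the derivatives of the error would generate a finite-dimensional family of trajectories. We build a generic internal model of this whole family, \emph{including its transients}. An observer that starts each window with zero error then forces the actual trajectory to belong to the family.

Several tools are borrowed. Linear filters with continuous readouts come from \cite{KE,AP,MPI}, and the use of a non-Lipschitz gain to dominate a modulus of continuity comes from \cite{MPI}. Coron \cite{Cor} used continuous periodic output feedback, acting in successive phases, for local stabilization in small time. We also use filtered transformations \cite{MT}, gain assignment and small-gain arguments \cite{JTP}, modulating functions \cite{Shi}, and an extended observer for a plant with uncertain gain \cite{FK}.

Section~\ref{sec:problem} states the problem and prepares the parts of the regulator. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

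\medskip
\noindent\textbf{Notation:} $\|\cdot\|$ denotes the Euclidean norm, $\|x\|_t=\max_{[0,t]}\|x(\cdot)\|$, and $\tau_+=\max\{\tau,0\}$. The operator $\col$ stacks vectors, and $\mathcal K_\infty$, $\mathcal{KL}$ are the usual comparison classes. For $c\ge0$, $\sat_c$ is the projection of $\R$ onto $[-c,c]$. We fix a smooth odd function $\Sigma_1$ that is the identity on $[-1,1]$, with $0\le\Sigma_1'\le1$ and $\Sigma_1'=0$ outside $[-2,2]$. We put $\Sigma_c(\varsigma)=c\Sigma_1(\varsigma/c)$ and $\Sigma_0=0$. Thus $\Sigma_c(\varsigma)$ lies between $0$ and $\varsigma$, $|\Sigma_c|\le2c$, and its first derivatives in $(c,\varsigma)$ are bounded for $c>0$.

\section{Problem Formulation and Assumptions}\label{sec:problem}

The plant and the exosystem are
\begin{equation}\label{plant}
\begin{aligned}
\dot z&=f(z,y,v,w), &\quad \dot x&=A_cx+g(z,y,v,w)+B_cbu, &\quad \dot v&=S(v,\sigma),\\
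y&=C_cx, & e&=y-h(v,w).
\end{aligned}
\end{equation}
Here $z\in\R^{n_z}$, $x\in\R^r$ with $r\ge1$, and $u,e\in\R$. The matrix $A_c$ is the upper shift, $B_c=\col(0,\dots,0,1)$ and $C_c=(1,0,\dots,0)$. The maps $f,g,h,S$ are known, smooth and globally defined. The constants $w$, $\sigma$ and $b\in[\underline b,\bar b]$ are unknown, while $0<\underline b\le\bar b$ are known. Only $e$ is measured. We regard $\mu=\col(v,w,\sigma,b)\in\R^{n_\mu}$ as the state of the exosystem.

\begin{prob}\label{prob}
Find a regulator $\dot x_c=f_c(t,x_c,e)$, $u=h_c(t,x_c,e)$, with $x_c\in\R^{n_c}$ and $f_c,h_c$ continuous, with the following property. For every admissible initial value of $\mu$ and all initial values of $(z,x,x_c)$, every closed-loop solution exists for all later times, is bounded, and satisfies $e(t)=0$ for all sufficiently large $t$.
\end{prob}

Solutions are classical. They exist locally by Peano's theorem, and we do not assume that they are unique.

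\begin{ass}\label{A1}
The admissible initial values of $\mu$ lie in a known compact forward-invariant set $\mathbb M$, on which $b\in[\underline b,\bar b]$.
\end{ass}

\begin{ass}\label{A2}
There are $\beta\in\mathcal{KL}$ and a known continuous nondecreasing function $\gamma$ such that, for every exosystem trajectory in $\mathbb M$ and every continuous $e(\cdot)$, the solutions of $\dot z=f(z,e+h(v,w),v,w)$ satisfy
\[
\|z(t)\|\le\max\{\beta(\|z(0)\|,t),\ \gamma(\|e\|_t)\}.
\]
The value $\gamma(0)$ may be positive. Without loss of generality, $\gamma(\varsigma)\ge\varsigma$.
\end{ass}

\begin{rem}\label{rem:compare}
The setting of \cite{WGB} is included. For a compact family of matrices with simple imaginary eigenvalues, the spectral projections are bounded. Hence so are the matrix exponentials, and (a) gives Assumption~\ref{A1}. Under (b) and (c), the solution $\mathbf z(\mu)$ of the regulator equation is bounded on $\mathbb M$, and $z-\mathbf z(\mu)$ obeys an input-to-state estimate along the exosystem trajectories. This gives Assumption~\ref{A2}. That assumption also admits zero dynamics with several equilibria, limit cycles or chaotic attractors.
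\end{rem}

We say that a property holds \emph{eventually} if, for each $R_0$, there is a $T$ such that it holds from $T$ time units after the initial time onward, along every solution under consideration whose initial state has norm at most $R_0$.

\subsection{Error dynamics}

Let $p=\col(z,\mu)$. Substituting $y=e+h$, write $\dot p=\bar f(p,e)$ and $G(p,e)=g(z,y,v,w)$. Define
\[
\pi_1=h,\qquad \pi_{i+1}(p)=\frac{\partial\pi_i}{\partial p}\bar f(p,0)-G_i(p,0),\qquad \bar x_i=x_i-\pi_i(p)\qquad(1\le i\le r),
\]
and $q=-\pi_{r+1}$. Then $e=\bar x_1$ and
\begin{equation}\label{xbar}
\dot{\bar x}=A_c\bar x+\bar g(p,e)+B_c\big(bu+q(p)\big),
\end{equation}
where $\bar g_i=G_i(p,e)-G_i(p,0)-\frac{\partial\pi_i}{\partial p}[\bar f(p,e)-\bar f(p,0)]$ vanishes at $e=0$. Repeated differentiation shows that $E=\col(e,\dot e,\dots,e^{(r-1)})$ is a smooth function of $(p,\bar x)$, and that
\[
e^{(r)}=bu+Q(p,\bar x)
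\]
with $Q$ smooth. Put $\rho=b/\bar b\in[\rho_0,1]$, where $\rho_0=\underline b/\bar b$, and set
\begin{equation}\label{M}
R=\gamma(1)+1,\qquad
M=\rho_0^{-1}\big(2+\max\{|Q|:\ \mu\in\mathbb M,\ \|z\|\le R,\ \|\bar x\|\le1\}\big).
\end{equation}

\subsection{Filter and backstepping design}

Let $\lambda_j=\binom{r-1}{j-1}$, so that $\lambda_1=1$ and $\lambda_{r+1}=0$. The first part of the regulator has the state $\xi=\col(\xi_1,\dots,\xi_{r-1})$, which is absent if $r=1$. It is given by
\begin{equation}\label{stab}
\begin{gathered}
\epsilon_1=e,\qquad \epsilon_{i+1}=\xi_i+k_i(\epsilon_i),\qquad \dot\xi_i=\ell\,\xi_{i+1}\qquad(1\le i<r),\\
\xi_r:=-k_r(\epsilon_r),\qquad \alpha=\ell^r\sum_{j=1}^r\lambda_{r+1-j}\xi_j,\qquad u=(\alpha+\nu)/\bar b .
\end{gathered}
\end{equation}
The correction $\nu$ is designed later. With $Z=\col(p,\bar x,\xi)$, we write \eqref{plant}, \eqref{stab} as $\dot Z=\mathcal F(Z,\nu)$. The mismatch between the plant and a chain of integrators with gain $\bar b$ is
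\begin{equation}\label{D}
D=e^{(r)}-\bar bu=D_0(Z)-(1-\rho)\nu,\qquad D_0=Q-(1-\rho)\alpha .
\end{equation}
Finally, put $X=\col(E,\xi)$ and
\[
\mathbb K=\{Z:\ \mu\in\mathbb M,\ \|z\|\le R,\ \|\bar x\|\le1,\ \|\xi\|\le1\}.
\]

\begin{lem}\label{lem:stab}
Under Assumptions~\ref{A1} and~\ref{A2}, there are $\ell\ge1$ and smooth functions $k_1,\dots,k_r$ such that the following statements hold, uniformly over all continuous inputs with $|\nu|\le2M$.
\begin{enumerate}
\item[(i)] The state $Z$ is bounded for $t\ge0$, uniformly for bounded $Z(0)$.
\item[(ii)] Eventually $Z\in\mathbb K$, $\alpha=FX$ and
\begin{equation}\label{lin}
\dot X=AX+B(D+\nu).
\end{equation}
Here $A,B,F$ are known constant matrices, $A$ is Hurwitz and $(A,B)$ is controllable.
\item[(iii)] There are $c_*>0$ and finitely many positive definite quadratic forms in $X$ such that, for each $\rho$, one of them, $V_\rho$, satisfies
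\begin{equation}\label{pass}
\dot V_\rho\le-c_*V_\rho+(\rho\nu+Q)(D+\nu)
\end{equation}
whenever the relations in (ii) hold.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: scaling.} In this proof we use the time variable $\ell t$, which we still call $t$. A prime on a signal denotes the derivative in this time. Let $Y_i=\bar x_i/\ell^{i-1}$ for $i\le r$, and $Y_{r+1}=\rho\alpha/\ell^r$. By \eqref{xbar},
\[
Y_i'=Y_{i+1}+d_i,\qquad d=\col(\ell^{-1}\bar g_1,\dots,\ell^{-r}\bar g_r)+\ell^{-r}B_c(q+\rho\nu).
\]
For $2\le i\le r+1$, put $\tilde Y_i=Y_i-\lambda_ie-\rho\sum_{j<i}\lambda_{i-j}\xi_j$. Then $\tilde Y_{r+1}=0$. With $\Delta=\tilde Y_2+\lambda_2e+d_1$, we have
\[
e'=\rho\xi_1+\Delta,\qquad \tilde Y_i'=\tilde Y_{i+1}-\lambda_i\Delta+\lambda_{i+1}e+d_i\quad(2\le i\le r).
\]
The $\tilde Y$-system has characteristic polynomial $(s+1)^{r-1}$. Hence, for a constant $\bar c$ depending only on $r$,
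\begin{equation}\label{e1}
\max\{\|\tilde Y(t)\|,|\Delta(t)|\}\le\bar c\max\{\exp(-t/2)\|\tilde Y(0)\|,\ \|e\|_t,\ \|d\|_t\}.
\end{equation}
Let $\psi(\varsigma)$ be the maximum of $\bar c(\|\bar g\|+|q|+2M)$ over $\mu\in\mathbb M$, $|e|\le\varsigma$ and $\|z\|\le\gamma(\varsigma)$. On that set, $\bar c\|d\|\le\psi(\varsigma)/\ell$. Choose $\Gamma\in\mathcal K_\infty$, linear near zero, such that
\[
\Gamma(\varsigma/2)\ge\bar c\,\varsigma\quad(\varsigma\ge0),\qquad \Gamma(\varsigma/2)\ge\psi(\varsigma)\quad(\varsigma\ge1).
\]

\emph{Step 2: the functions $k_i$.} Start from $\Lambda_1(\varsigma)=\varsigma+\Gamma(\varsigma)$. Given $\Lambda_i$, choose $k_i$ smooth, odd, increasing and linear near zero, with $\rho_0k_i(\varsigma)\ge\varsigma+\Lambda_i(\varsigma)$ for $\varsigma\ge0$. Then put
\[
\Lambda_{i+1}(\varsigma)=\varsigma+\big(k_i(\varsigma)+\Lambda_i(\varsigma)\big)\max_{[-\varsigma,\varsigma]}|k_i'| .
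\]
These choices are possible because each $\Lambda_i$ is continuous and $O(\varsigma)$ at zero. They do not depend on $\ell$. With $\epsilon_{r+1}=0$,
\[
\epsilon_1'=-\rho k_1(\epsilon_1)+\rho\epsilon_2+\Delta,\qquad
\epsilon_i'=-k_i(\epsilon_i)+\epsilon_{i+1}+k_{i-1}'(\epsilon_{i-1})\epsilon_{i-1}'\quad(2\le i\le r).
\]
Let $V=\max_i|\epsilon_i|$, and suppose that $|\Delta|\le\Gamma(V)$. By induction on $i$, the terms after the first in the $i$th equation have total size at most $\Lambda_i(V)$. If $|\epsilon_i|=V>0$, it follows that $|\epsilon_i|'\le-V$. Therefore
\begin{equation}\label{e2}
V(t)\le\max\{\exp(-t)V(0),\ \Gamma^{-1}(\|\Delta\|_t)\}.
\end{equation}

\emph{Step 3: the slopes.} We may add any positive multiple of $\varsigma$ to $k_j$ before choosing $k_{j+1}$. Thus $c_j=k_j'(0)$ can be made arbitrarily large, given $c_1,\dots,c_{j-1}$. Define
\[
\Phi_0=0,\qquad \Phi_j(s)=\sum_{i=1}^j\frac{s^{i-1}}{c_1\cdots c_i},\qquad T_j(s)=\frac{(s+1)^{r-1}}{s^r\Phi_j(s)} .
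\]
Let $\mathbb D$ be the closed disc with diameter $[-1/\rho_0,-1]$. We arrange that $\Phi_j$ has no imaginary zero and that $T_j(\mathrm i\omega)\notin\mathbb D$ for real $\omega\ne0$.

For $j=1$, the argument of $T_1(\mathrm i\omega)$ is independent of $c_1$ and tends to $\mp\pi/2$ as $\omega\to\pm\infty$. Also $|T_1(\mathrm i\omega)|\ge c_1/|\omega|$. So any large $c_1$ works. For $j\ge2$,
\[
\frac{\Phi_j}{\Phi_{j-1}}=1+\frac s{c_j}-\frac1{c_j}\,\frac{s\Phi_{j-2}}{\Phi_{j-1}},
\]
and the last fraction is bounded on the imaginary axis. On that axis the ratio therefore has modulus at least $1/2$ for large $c_j$, and it tends to $1$ on compact sets as $c_j\to\infty$. Since $|T_{j-1}(\mathrm i\omega)|$ tends to $0$ as $|\omega|\to\infty$ and to $\infty$ as $\omega\to0$, any large $c_j$ works.

\emph{Step 4: small gain.} Put $\varsigma=\max\{\|V\|_t,\beta(\|z(0)\|,0),1\}$. Then $\|z\|_t\le\gamma(\varsigma)$, so \eqref{e1} and \eqref{e2} give
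\[
\|V\|_t\le\max\{V(0),\ \Gamma^{-1}(\bar c\|\tilde Y(0)\|),\ \varsigma/2\}.
\]
This bounds $V$ in terms of the initial state. It then bounds $z$, $\xi$, $\tilde Y$ and $\bar x$, which proves (i).

Fix a bounded set of initial states. For a signal, let $\langle\cdot\rangle$ be the limit as $T\to\infty$ of the supremum of its norm over $t\ge T$, these initial states and all admissible $\nu$. Restarting Assumption~\ref{A2}, \eqref{e1} and \eqref{e2} at late times gives
\[
\langle z\rangle\le\gamma(\langle V\rangle),\qquad
\langle V\rangle\le\max\big\{\langle V\rangle/2,\ \Gamma^{-1}\big(\psi(\langle V\rangle)/\ell\big)\big\}.
\]
Hence $\langle V\rangle<1$, and then $\langle V\rangle\le\Gamma^{-1}(\psi(1)/\ell)$. For large $\ell$, independent of the initial set, it follows that eventually $\|z\|\le R$, $|e|\le1$ and each $\epsilon_i$ lies in the interval on which $k_i$ is linear.

\emph{Step 5: the linear region.} Write $Y=\col(Y_1,\dots,Y_r)$. In this region, $(Y,\xi)$ obeys a linear system driven by $d$, whose matrix depends on $\rho$ but not on $\ell$. For $d=0$, estimates \eqref{e1} and \eqref{e2} give
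\[
\|V\|_t\le\max\{V(0),\Gamma^{-1}(\bar c\|\tilde Y(0)\|)\},\qquad \langle V\rangle=\langle\tilde Y\rangle=0.
\]
The matrix is thus Hurwitz for every $\rho\in[\rho_0,1]$. Since $\bar g(p,0)=0$, eventually $\|d\|\le c(|e|/\ell+\ell^{-r})$. Consequently
\[
\langle(Y,\xi)\rangle\le c'\big(\langle Y\rangle/\ell+\ell^{-r}\big),
\]
with $c,c'$ independent of $\ell$ and of the initial set. For $\ell>2c'$ we get $\langle(Y,\xi)\rangle\le2c'\ell^{-r}$ and $\langle(\bar x,\xi)\rangle\le2c'/\ell<1$. So eventually $Z\in\mathbb K$.

Equation \eqref{lin} follows from \eqref{stab} and $e^{(r)}=\alpha+D+\nu$. By \eqref{D}, it can be written in the original time as
\[
\dot X=A_\rho X+B(\rho\nu+Q),\qquad D+\nu=(\rho\nu+Q)-(1-\rho)FX,
\]
where $A_\rho=A-(1-\rho)BF$. This matrix is similar to $\ell$ times the one just considered, so it is Hurwitz. In particular, so is $A=A_1$. In the scaled time, $\epsilon_{r+1}=0$ reads $e=-\Phi_r(d/dt)\xi_1$, and $\alpha=\ell^r(d/dt+1)^{r-1}\xi_1$. Thus $\xi_1$ and its first $2r-2$ derivatives are linear coordinates for $X$, in which \eqref{lin} is in companion form. This proves controllability and completes (ii).

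The same identities show that the transfer function from $\rho\nu+Q$ to $D+\nu$ is $(1+T_r)/(1+\rho T_r)$, evaluated at $s/\ell$. Its real part is positive when $T_r$ lies outside the closed disc with diameter $[-1/\rho,-1]$, and that disc is contained in $\mathbb D$. Its values at $0$ and $\infty$ are $1/\rho$ and $1$. So its real part is positive on the extended imaginary axis. By the strict Kalman--Yakubovich--Popov lemma \cite{Ran}, this is equivalent to the existence of a symmetric $P$ such that
\[
2X^\top P(A_\rho X+B\varsigma)-\varsigma\big(\varsigma-(1-\rho)FX\big)
\]
is negative definite in $(X,\varsigma)$. Taking $\varsigma=0$ shows that $P$ is positive definite. The same $P$ works for nearby values of $\rho$, and a finite cover of $[\rho_0,1]$ gives (iii).
\end{proof}

\subsection{Generic internal model design}

We first describe an ideal correction on a window $\tau\in[0,1]$. It uses the unmeasured signal $D$ and data $a=(a_0,a_1)$ stored at the end of the previous window.

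Take a smooth function $\phi\ge0$, not identically zero, with support in $(0,1/2)$. By controllability we can define
\[
\mathcal G=\int_0^1\phi(\tau)\exp(-A\tau)BB^\top\exp(-A^\top\tau)\,d\tau,\qquad
K(\tau)=-\phi(\tau)B^\top\exp(-A^\top\tau)\mathcal G^{-1}.
\]
Then
\begin{equation}\label{dead}
\dot X=AX+BK(\tau)a_1\quad\Longrightarrow\quad X(1)=\exp(A)\big(X(0)-a_1\big).
\end{equation}
Let $\|\cdot\|_*$ be a norm in which $\exp(A)$ is nonexpansive. Choose $\delta_0\in(0,1]$ and then $\delta_1>0$ such that, for all $\rho$ and $\tau$,
\begin{equation}\label{delta}
V_\rho(X)\le6M\delta_0/c_*\ \Rightarrow\ |FX|\le1,\qquad\quad \|a_1\|_*\le\delta_1\ \Rightarrow\ |K(\tau)a_1|\le\delta_0 .
\end{equation}
Let $\Pi$ be the radial retraction onto the ball $\|a_1\|_*\le\delta_1$, and let $\mathbb A=\{a:|a_0|\le2M,\ \|a_1\|_*\le\delta_1\}$. Fix
\begin{equation}\label{C1}
C_1\ge8M,\qquad C_1\ge\rho_0^{-1}\max\Big(|\dot K(\tau)a_1|+\Big|\frac{\partial D_0}{\partial Z}\mathcal F(Z,\nu)\Big|\Big),
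\end{equation}
where the maximum is over $\tau\in[0,1]$, $a\in\mathbb A$, $Z\in\mathbb K$ and $|\nu|\le2M$. For $a\in\mathbb A$, define
\[
N(\tau,a,\varsigma)=a_0+\Sigma_{C_1\tau}\Big(\Sigma_M\big(K(\tau)a_1-\varsigma\big)-a_0\Big).
\]
This function is Lipschitz, and smooth for $\tau>0$. It satisfies
\begin{equation}\label{N}
|N|\le2M,\qquad |N-a_0|\le2C_1\tau,\qquad -1\le\frac{\partial N}{\partial\varsigma}\le0,\qquad N=-\Sigma_M(\varsigma)\ \text{ for }\tau\ge\tfrac12 .
\end{equation}

The ideal correction $\nu^*(\tau,Z,a)$ and the mismatch $D^*(\tau,Z,a)$ that it produces are defined by
\begin{equation}\label{ideal}
\nu^*=N(\tau,a,D^*),\qquad D^*=D_0(Z)-(1-\rho)\nu^* .
\end{equation}
This is a fixed-point equation with contraction factor at most $1-\rho_0$. Its solution is therefore unique and Lipschitz on compact sets. By the implicit function theorem it is smooth for $\tau>0$, with first derivatives bounded on bounded sets.

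Put $\varphi(\tau)=\tau_+^{r+1}$. Along any solution of $\dot Z=\mathcal F(Z,\nu)$ with $\nu$ continuous and $a$ constant,
\[
\frac d{d\tau}(\varphi D^*)=H(\tau,Z,a,\nu):=\dot\varphi D^*+\varphi\Big(\frac{\partial D^*}{\partial\tau}+\frac{\partial D^*}{\partial Z}\mathcal F(Z,\nu)\Big).
\]
The function $H$ is continuous on $\tau\in[0,1]$ when it is given the value $0$ at $\tau=0$.

For $\theta=(Z_0,a)\in\Theta=\mathbb K\times\mathbb A$, let $Z^*(\tau,\theta)$ solve $\dot Z=\mathcal F(Z,\nu^*(\tau,Z,a))$ with $Z(0)=Z_0$. By Lemma~\ref{lem:stab}(i), these \emph{ideal trajectories} exist on $[0,1]$ and stay in a compact set. By Gronwall's inequality they are Lipschitz in $\theta$, uniformly in $\tau$. The same is true of $m^*(\tau,\theta)$, the value along them of the available signal $m=\col(e,\xi,u)\in\R^{r+1}$.

The set $\Theta$ lies in $\R^{n_\theta}$, where $n_\theta=n_z+n_\mu+4r-1$. Let $J=2n_\theta+2$. For real $\omega_1,\dots,\omega_J$, put $\Psi_j(\tau)=\tau(1-\tau)\exp(\omega_j\tau)$ on $[0,1]$ and $\Psi_j=0$ elsewhere. Define
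\[
\eta^*=\col(\eta_1^*,\dots,\eta_J^*),\qquad \eta_j^*(\tau,\theta)=\int_0^\tau\Psi_j(\varsigma)m^*(\varsigma,\theta)\,d\varsigma .
\]
The next proof adapts the genericity argument of \cite{Cor,AP} to Lipschitz families on windows of variable length.

\begin{lem}\label{lem:im}
For almost every $(\omega_1,\dots,\omega_J)$, there are globally defined, bounded, continuous maps $\chi_1,\chi_2,\chi_3$ such that, along every ideal trajectory,
\begin{equation}\label{chi}
\begin{aligned}
\chi_1(\tau,\eta^*)&=H(\tau,Z^*,a,\nu^*)&&(0\le\tau\le1),\\
\chi_2(\tau,\eta^*)&=D^*(\tau,Z^*,a)&&(\tfrac12\le\tau\le1),\\
\chi_3(\eta^*)&=X&&(\tau=1).
\end{aligned}
\end{equation}
In particular, $\chi_1(0,0)=0$.
\end{lem}

\begin{proof}
We claim that, for almost all exponents, $\eta^*(\tau,\theta)=\eta^*(\tau,\theta')$ implies $m^*(\cdot,\theta)=m^*(\cdot,\theta')$ on $[0,\tau]$, for all $\tau\in(0,1]$ and $\theta,\theta'\in\Theta$. It suffices to treat one component $m_i^*$. Let $\Omega\subset\R^{2n_\theta+1}$ be the set of triples $o=(\tau,\theta,\theta')$ for which the two components differ somewhere on $[0,\tau]$. For $k\ge0$, put
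\[
I_k(o,\omega)=\int_0^\tau\varsigma^{k+1}(1-\varsigma)\exp(\omega\varsigma)\big[m_i^*(\varsigma,\theta)-m_i^*(\varsigma,\theta')\big]d\varsigma .
\]
These functions are Lipschitz on bounded sets, and $\partial I_k/\partial\omega=I_{k+1}$. By the Weierstrass approximation theorem, they have no common zero in $\Omega\times\R$. So every zero of $I_0$ there belongs to one of the sets $\{I_k=0,\ I_{k+1}\neq0\}$.

Each point of such a set has a neighborhood in $\Omega\times\R$, of product form with an interval as second factor, on which $|I_{k+1}|\ge c>0$. Two zeros $(o,\omega)$ and $(o',\omega')$ of $I_k$ in this neighborhood satisfy
\[
c|\omega-\omega'|\le|I_k(o,\omega')|=|I_k(o,\omega')-I_k(o',\omega')|\le c'\|o-o'\|.
\]
By second countability, the zeros of $I_0$ are covered by countably many graphs of Lipschitz functions on subsets of $\Omega$. The tuples for which some $o\in\Omega$ satisfies $I_0(o,\omega_j)=0$ for all $j$ thus lie in countably many Lipschitz images of subsets of $\R^{J-1}$. These images have measure zero in $\R^J$, which proves the claim.

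Along an ideal trajectory, $D^*=e^{(r)}-\bar bu$ and $H=d(\varphi D^*)/d\tau$. For $\tau>0$, each right-hand side of \eqref{chi} is therefore determined by $m^*$ on $[0,\tau]$, through left derivatives. For $\tau=0$ we have $H=0$. By the claim, each right-hand side is constant on the fibers of $(\tau,\theta)\mapsto(\tau,\eta^*(\tau,\theta))$. This map is continuous on a compact set, so it is a quotient map onto its compact image. The right-hand sides therefore define continuous functions on the images, and Tietze's theorem gives bounded continuous extensions.
\end{proof}

From now on the exponents and the maps $\chi_i$ are fixed.

\subsection{Observer gain design}

Nothing is known about the modulus of continuity of $\chi_1$. We therefore need an output injection that dominates an arbitrary modulus. Let $n=r+1$ and $B_o=\col(0,\dots,0,1)\in\R^n$. Let $A_o(\vartheta)$ be the $n\times n$ upper shift matrix with its $(r,n)$ entry replaced by $\vartheta$.

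\begin{lem}\label{lem:obs}
Let $\varpi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varpi(\varsigma)\to0$ as $\varsigma\to0$. There is a bounded continuous map $\kappa:\R\to\R^n$, with $\kappa(0)=0$, that has the following property. Suppose that a $C^1$ function $\tilde\zeta$ on $[0,T]$ satisfies $\tilde\zeta(0)=0$ and
\begin{equation}\label{obs}
\dot{\tilde\zeta}=A_o(\vartheta(t))\tilde\zeta-\kappa(\tilde\zeta_1)+B_od(t),\qquad \vartheta(t)\in[\rho_0,1],\qquad |d(t)|\le\varpi(\|\tilde\zeta\|_t).
\end{equation}
Then $\tilde\zeta\equiv0$.
\end{lem}

\begin{proof}
We first find $l\in\R^n$ such that the systems $\dot y=A_o(\vartheta)y-ly_1$, $\vartheta\in[\rho_0,1]$, have a common strict quadratic Lyapunov function $U_o$. This is a known fact \cite{GK}, and we include a proof. Choose $l_1,\dots,l_r$ so that $A_0=A_c-\col(l_1,\dots,l_r)C_c$ is Hurwitz, and let $P_0A_0+A_0^\top P_0=-I$. Take $l_n=\varepsilon>0$, and write $\bar y=\col(y_1,\dots,y_r)$ and $\hat y=y_n+\varepsilon C_cA_0^{-1}\bar y$. Since $C_cA_0^{-1}B_c=-1/l_r<0$, we have $\dot{\hat y}=-\varepsilon\vartheta y_n/l_r$. Hence $U_o=\hat y^2+\varepsilon^2\bar y^\top P_0\bar y$ satisfies
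\[
\dot U_o\le-2\varepsilon\rho_0\hat y^2/l_r-\varepsilon^2\|\bar y\|^2+c\varepsilon^2|\hat y|\|\bar y\|+c\varepsilon^3\|\bar y\|^2,
\]
with $c$ independent of $\varepsilon$ and $\vartheta$. This is negative definite for small $\varepsilon$.

Let $\mathcal E$ be a sublevel set of $U_o$, at a positive level, inside the unit ball. There is $\varrho\in(0,1/2)$ such that $\dot U_o<0$ on $\partial\mathcal E$ even after a perturbation of norm at most $\varrho(1+4\|l\|)$ is added to $\dot y$. Choose $L_1\ge1$ and $L_{k+1}\ge L_k/\varrho$ with $\varpi(1/L_k)\le\varrho^{k+1}$ for all $k$. Set $s_k=\varrho^kL_k^{-n}$ and
\[
\kappa_i(\varsigma)=l_i\sum_{j\ge1}L_j^i\sat_{s_j}(\varsigma),\qquad1\le i\le n.
\]
The $j$th summand is at most $\varrho^j$ in absolute value, so $\kappa$ is bounded and continuous.

Fix $k$ and put $y_i=\tilde\zeta_i/(s_kL_k^{i-1})$. As long as $y$ has remained in $\mathcal E$, we have $|\tilde\zeta_1|\le s_k$ and $\|\tilde\zeta\|_t\le1/L_k$. Hence $|d|/(s_kL_k^n)\le\varrho$. In $\kappa_i(\tilde\zeta_1)/(s_kL_k^i)$, the term $j=k$ equals $l_iy_1$. The other terms are bounded by
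\[
|l_i|(L_j/L_k)^i\le|l_i|\varrho^{k-j}\quad(j<k),\qquad
|l_i|\varrho^{j-k}(L_k/L_j)^{n-i}\le|l_i|\varrho^{j-k}\quad(j>k),
\]
so their sum is at most $4\varrho|l_i|$. Thus $\dot y/L_k$ differs from $A_o(\vartheta)y-ly_1$ by at most $\varrho(1+4\|l\|)$. Starting from zero, $y$ cannot reach $\partial\mathcal E$. Therefore $\|\tilde\zeta\|_T\le1/L_k$ for every $k$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Nonadaptive finite-time regulation}

The correction $\nu$ is generated by two identical units that take turns. Unit $i\in\{0,1\}$ has its own state $(\eta,\zeta)\in\R^{nJ}\times\R^n$ and its own local time $\tau\in[-\frac12,\frac32)$, defined by $\tau\equiv t-i\pmod2$. A unit is \emph{active} when $\tau\in[0,1]$.

Let $c_{\rm on}$ be the continuous function that is $0$ on $[-\frac12,-\frac14]$, $1$ on $[0,1]$ and $0$ at $\frac32$, and is affine in between. Let $c_{\rm off}\ge0$ be continuous, with support in $(-\frac12,-\frac14)$ and integral $2$. Let $\mathcal R$ apply $\varsigma\mapsto\varsigma^{1/3}+\varsigma^3$ to each component of a vector, and put $\varphi_j=(-1)^j\binom rj\varphi^{(j)}$. Each unit obeys
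\begin{equation}\label{unit}
\begin{aligned}
\dot\eta_j&=\Psi_j(\tau)m-c_{\rm off}(\tau)\mathcal R(\eta_j),\qquad 1\le j\le J,\\
\dot\zeta&=c_{\rm on}(\tau)\big[A_o(1)\zeta+\kappa(\varphi e-\zeta_1)+\Xi\big]-c_{\rm off}(\tau)\mathcal R(\zeta),\\
\Xi&=\col\big(-\varphi_1e,\ \dots,\ -\varphi_{r-1}e,\ -\varphi_re+\varphi\bar bu,\ \chi_1(\tau_+,\eta)\big).
\end{aligned}
\end{equation}
Let $(\tau,\eta,\zeta)$ refer to the active unit, and let $\eta^{\circ}$ be the $\eta$-state of the other unit. The correction is
\begin{equation}\label{nu}
\begin{gathered}
\nu=N(\tau,a,\hat D),\qquad a=\big(-\Sigma_M(\chi_2(1,\eta^\circ)),\ \Pi(\chi_3(\eta^\circ))\big)\in\mathbb A,\\
\hat D=\chi_2(\tau,\eta)+\sat_{C_2(1-\tau)}\big(\zeta_n/\varphi(\tau)-\chi_2(\tau,\eta)\big)
\end{gathered}
\end{equation}
for $\tau>0$, and $\nu=a_0$ for $\tau=0$. Here $C_2>2(\sup|\chi_2|+\max_{[0,1]\times\Theta}|D^*|)$. All gains and maps are fixed in advance, and no parameter estimate is updated.

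\begin{thm}\label{main}
Consider system \eqref{plant}, with any $r\ge1$ and unknown $b\in[\underline b,\bar b]$, under Assumptions~\ref{A1} and~\ref{A2}. There is a map $\kappa$ for which the regulator \eqref{stab}, \eqref{unit}, \eqref{nu} solves Problem~\ref{prob}. The regulator is continuous, is $2$-periodic in $t$, and has order
\[
n_c=r-1+2(r+1)(2n_z+2n_\mu+8r+1).
\]
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] For each $R_0$ there is a $T$ such that, for all $t_0$ and $\mu(t_0)\in\mathbb M$, every solution with $\|(z,x,x_c)(t_0)\|\le R_0$ satisfies
\[
e(t)=0\qquad\text{for all }t\ge t_0+T .
\]
These solutions are uniformly bounded.
\item[(ii)] As an autonomous system on $\mathcal X=(\R/2\mathbb Z)\times\mathbb M\times\R^{n_z+r+n_c}$, the closed loop has a uniformly globally asymptotically stable compact set $\mathcal A\subset\{e=0\}$. There are a smooth function $U$ and $\underline\alpha,\bar\alpha\in\mathcal K_\infty$ such that, on $\mathcal X$,
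\[
\underline\alpha(\dist(\cdot,\mathcal A))\le U\le\bar\alpha(\dist(\cdot,\mathcal A)),\qquad\dot U\le-U.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We take $\kappa$ from Lemma~\ref{lem:obs}, for a modulus $\varpi$ that is defined in Step~3 and does not depend on $\kappa$.

\emph{Step 1: continuity and boundedness.} Formula \eqref{nu} is continuous in time and state for $\tau\in(0,1]$. It is also continuous at $\tau=0$, because $|\nu-a_0|\le2C_1\tau$. At $\tau=1$ it gives $\nu=-\Sigma_M(\chi_2(1,\eta))$, which is the value of $a_0$ when the units exchange roles. So $\nu$ and $u$ are continuous functions of $(t,x_c,e)$. The right-hand side of \eqref{unit} is continuous as well, since $\varphi\in C^r$ and $\Psi_j$, $c_{\rm on}$, $c_{\rm off}$ vanish at $\tau=-\frac12$ and $\tau=\frac32$.

We always have $|\nu|\le2M$, so Lemma~\ref{lem:stab} applies to every closed-loop solution. In particular, $Z$ and $m$ are uniformly bounded. The terms containing $\mathcal R$ do not increase $\|\eta\|$ or $\|\zeta\|$, and the remaining terms of \eqref{unit} are bounded or linear in $\zeta$. Hence solutions exist for all later times.

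For $\tau\in[-\frac12,-\frac14]$, each component of a unit obeys $\dot\varsigma=-c_{\rm off}(\tau)(\varsigma^{1/3}+\varsigma^3)$. Since
\[
\int_0^\infty\frac{d\varsigma}{\varsigma^{1/3}+\varsigma^3}<\frac32+\frac12=2,
\]
a unit that passes through this whole interval has state zero at $\tau=-\frac14$. Thus the full state is uniformly bounded, and eventually lies in a compact set independent of $R_0$.

\emph{Step 2: each window starts from zero.} After such a reset, $\eta$ remains zero on $[-\frac14,0]$. On this interval $\varphi=\varphi_j=0$ and $\chi_1(0,0)=0$, so $\Xi=0$. In the time variable $\int c_{\rm on}\,d\tau$, the function $-\zeta$ solves \eqref{obs} with $\vartheta=1$ and $d=0$. By Lemma~\ref{lem:obs}, the unit becomes active with $\eta=0$ and $\zeta=0$.

\emph{Step 3: the actual trajectory is ideal.} Consider a window on which $Z\in\mathbb K$ and whose active unit starts from zero. Eventually every window is of this kind. For $\tau\le\frac12$ the state $\eta^\circ$ is constant, and for $\tau\ge\frac12$ the function $N$ does not depend on $a$. We may therefore freeze $a$ at its initial value. With $\theta=(Z(0),a)$, we claim that on $[0,1]$
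\begin{equation}\label{exact}
Z=Z^*(\cdot,\theta),\qquad\eta=\eta^*(\cdot,\theta),\qquad\nu=\nu^*(\tau,Z,a).
\end{equation}

Unless their arguments are shown, $D^*$ and $\nu^*$ are evaluated at the actual state $Z(\tau)$. Define
\[
W_1=\varphi e,\qquad W_{j+1}=\dot W_j+\varphi_je\quad(1\le j<r),\qquad W_n=\varphi D^*,\qquad\tilde\zeta=W-\zeta .
\]
Since $\varphi$ and its first $r$ derivatives vanish at zero, $\tilde\zeta(0)=0$. The identity $\sum_{j=0}^r(\varphi_je)^{(r-j)}=\varphi e^{(r)}$ gives $\dot W_r+\varphi_re=\varphi e^{(r)}$. Together with \eqref{D} and \eqref{unit}, this yields
\begin{equation}\label{err}
\begin{aligned}
\dot{\tilde\zeta}_j&=\tilde\zeta_{j+1}-\kappa_j(\tilde\zeta_1)\qquad(j<r),\\
\dot{\tilde\zeta}_r&=\varphi D-\zeta_n-\kappa_r(\tilde\zeta_1),\\
\dot{\tilde\zeta}_n&=d-\kappa_n(\tilde\zeta_1),\qquad d=H(\tau,Z,a,\nu)-\chi_1(\tau,\eta).
\end{aligned}
\end{equation}

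Let $\tau_1\le1$ be the largest time such that
\begin{equation}\label{inside}
|D^*-\chi_2(\tau,\eta)|\le C_2(1-\tau)\qquad\text{on }[0,\tau_1].
\end{equation}
The choice of $C_2$ ensures $\tau_1\ge\frac12$. On $(0,\tau_1]$, the estimate $\hat D$ is the projection of $\zeta_n/\varphi$ onto an interval containing $D^*$. It therefore lies between $D^*$ and $\zeta_n/\varphi$. By \eqref{N} and \eqref{ideal},
\begin{equation}\label{dnu}
\nu-\nu^*=\vartheta_0(\tau)\,\tilde\zeta_n/\varphi\qquad\text{for some }\vartheta_0(\tau)\in[0,1].
\end{equation}
Since $D=D^*-(1-\rho)(\nu-\nu^*)$, we obtain
\[
\varphi D-\zeta_n=\vartheta\tilde\zeta_n,\qquad\vartheta=1-(1-\rho)\vartheta_0\in[\rho_0,1].
\]
This also holds at $\tau=0$, where both sides vanish. So \eqref{err} is the differential equation in \eqref{obs}.

It remains to bound $d$. By \eqref{N} and \eqref{dnu},
\[
|\nu-\nu^*|\le\min\{4C_1\tau,\ |\tilde\zeta_n|/\tau^{r+1}\}\le(4C_1+1)|\tilde\zeta_n|^{1/(r+2)} ,
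\]
as one sees by comparing $\tau$ with $|\tilde\zeta_n|^{1/(r+2)}$. The ideal vector field is Lipschitz in $Z$ on a compact set containing $\mathbb K$ and all ideal trajectories. Gronwall's inequality and the equation for $\eta$ therefore give
\begin{equation}\label{gron}
\|Z-Z^*\|+|\nu-\nu^*(\tau,Z^*,a)|+\|\eta-\eta^*\|\le C_3\|\tilde\zeta\|_\tau^{1/(r+2)}\qquad\text{on }[0,\tau_1].
\end{equation}
The constant $C_3$ depends neither on the solution nor on $\kappa$. By \eqref{chi},
\[
d=\big[H(\tau,Z,a,\nu)-H(\tau,Z^*,a,\nu^*(\tau,Z^*,a))\big]+\big[\chi_1(\tau,\eta^*)-\chi_1(\tau,\eta)\big].
\]
All arguments lie in compact sets independent of $\kappa$, because $Z\in\mathbb K$, $|\nu|\le2M$ and $\eta(0)=0$. Let $\varpi_0$ be the sum of the moduli of continuity of $H$ and $\chi_1$ on these sets, and define
\[
\varpi(\varsigma)=\varpi_0\big(C_3\varsigma^{1/(r+2)}\big).
\]
Then $|d|\le\varpi(\|\tilde\zeta\|_\tau)$, and Lemma~\ref{lem:obs} gives $\tilde\zeta=0$ on $[0,\tau_1]$. By \eqref{gron}, the identities \eqref{exact} hold on $[0,\tau_1]$. Since $\tau_1\ge\frac12$, \eqref{chi} shows that the left side of \eqref{inside} vanishes at $\tau_1$. If $\tau_1<1$, then \eqref{inside} would persist beyond $\tau_1$ by continuity. Hence $\tau_1=1$, and the claim is proved.

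\emph{Step 4: the outer saturation is inactive.} Eventually, both the current window and the previous one satisfy \eqref{exact}. Then $a_1=\Pi(X(0))$ by \eqref{chi}. Let $\nu^\circ(\tau)$ be the unique solution of
\[
\nu^\circ=\Sigma_M\big(K(\tau)a_1-D_0(Z(\tau))+(1-\rho)\nu^\circ\big).
\]
As $K(0)=0$, this equation at $\tau=0$ is equation \eqref{ideal} at the end of the previous window. By continuity of $\nu$, it follows that $\nu^\circ(0)=a_0$. The contraction estimate and \eqref{C1} give $|\nu^\circ(\tau)-a_0|\le C_1\tau$. So $\Sigma_{C_1\tau}$ fixes $\nu^\circ-a_0$, and $\nu^\circ$ solves \eqref{ideal}. By uniqueness $\nu=\nu^\circ$, that is,
\begin{equation}\label{satlaw}
\nu=\Sigma_M(Ka_1-D).
\end{equation}

\emph{Step 5: the inner saturation becomes inactive.} Put $\varsigma=Ka_1-D$. Then $D+\nu=Ka_1+\Sigma_M(\varsigma)-\varsigma$. If $\Sigma_M(\varsigma)\ne\varsigma$, then $|\nu|\ge M$, and $\nu$ has the sign of $\varsigma$. By \eqref{M}, so does $\rho\nu+Q$, whereas $\Sigma_M(\varsigma)-\varsigma$ has the opposite sign. Also $|\rho\nu+Q|\le3M$. Thus \eqref{pass} gives, eventually,
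\[
\dot V_\rho\le-c_*V_\rho+3M\delta_0 .
\]
By \eqref{delta}, eventually $|\alpha|\le1$. Then $|Ka_1-D_0|\le2+|Q|\le\rho_0M$. The number $(Ka_1-D_0)/\rho$ therefore lies in $[-M,M]$ and solves the equation for $\nu^\circ$. Hence it equals $\nu$, and
\[
D+\nu=D_0+\rho\nu=Ka_1 .
\]

\emph{Step 6: finite-time convergence.} By \eqref{lin}, \eqref{dead} and Step~5, eventually every window satisfies
\[
\|X(1)\|_*\le\|X(0)-\Pi(X(0))\|_*=\big(\|X(0)\|_*-\delta_1\big)_+ .
\]
Since $X$ is bounded on $\mathbb K$, after a bounded number of further windows one of them starts with $X=0$. On that window $a_1=0$ and $\dot X=AX$, so $X\equiv0$. The same holds on all later windows. Each waiting time above depends only on $R_0$, so (i) is proved.

\emph{Step 7: stability.} Let $\mathcal A$ be the union of all bounded solutions in $\mathcal X$ that are defined for every $t\in\R$. Such a solution can be regarded as starting arbitrarily early in a fixed bounded set. By Step~1 and (i), it lies at all times in $\{e=0\}$ and in a fixed compact set. The Arzel\`a--Ascoli theorem then shows that $\mathcal A$ is compact. Every solution starting in $\mathcal A$ stays in $\mathcal A$, because it is bounded and can be joined to a bounded past.

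Let $\mathsf x_k$ be solutions starting at time zero in a bounded set, and let $t_k\to\infty$. A subsequence of $\mathsf x_k(t_k+\cdot)$ converges locally uniformly to a bounded solution on $\R$. Hence $\mathcal A$ is nonempty and attracts bounded sets uniformly.

If $\mathcal A$ were not stable, there would be solutions and times with $\dist(\mathsf x_k(0),\mathcal A)\to0$ and $\dist(\mathsf x_k(t_k),\mathcal A)\ge c>0$. The times $t_k$ are bounded, by uniform attraction. A limit of these solutions would start in $\mathcal A$ and leave it, a contradiction.

Finally, embed the circle $\R/2\mathbb Z$ in the plane. We use the converse Lyapunov theorem of \cite{CTG} in the case without jumps. It applies to a differential equation with continuous right-hand side on a closed subset of Euclidean space, with or without uniqueness of solutions. For any globally asymptotically stable compact set, it provides a smooth $U$ with the properties in (ii).
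\end{proof}

\subsection{Sharpness}

The regularity of the regulator cannot be raised to local Lipschitz continuity.

\begin{prop}\label{prop:lip}
Suppose that $f_c$ and $h_c$ are continuous, and locally Lipschitz in $(x_c,e)$ locally uniformly in $t$. Fix $\mu(0)\in\mathbb M$. The initial states $(z,x,x_c)(0)$ for which the solution exists for all $t\ge0$ and $e(t)=0$ for all large $t$ form a set of measure zero. In particular, such a regulator does not solve Problem~\ref{prob}.
\end{prop}

\begin{proof}
For each integer $k\ge0$, the closed-loop flow from time $0$ to time $k$ is a bijection between open sets, with locally Lipschitz inverse. The preimage of the hyperplane $x_1=h(v(k),w)$ therefore has measure zero. The set in question lies in the union of these preimages.
\end{proof}

\begin{rem}
Assumption~\ref{A2} cannot be replaced by global exponential stability of the zero dynamics. Consider the familiar example $\dot z=-z+ez^2$, $\dot e=u$, in which $e$ and the regulator evolve independently of $z$. A solution with $e(0)=1$ has $e\ge1/2$ on some initial interval. If $z(0)$ is large enough, $z$ escapes to infinity within that interval.
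\end{rem}

\begin{rem}
Suppose that hypotheses (b) and (c) of \cite{WGB} also hold on $\mathbb M$. Solutions in $\mathcal A$ are bounded on $\R$ and have $e\equiv0$, so input-to-state stability forces $z=\mathbf z(\mu)$ on $\mathcal A$. The plant equations then determine $x$ and $u$. Theorem~\ref{main} thus also recovers convergence of $(z,x,u)$ to the solution of the regulator equations.
\end{rem}

\begin{rem}
Exact regulation is asserted for the parametrized family \eqref{plant} with noise-free measurement of $e$. It is not asserted under unstructured changes of $f$ or $g$; see \cite{BAM} for obstructions to that kind of robustness.
\end{rem}

\section{Application to a Duffing system}\label{sec:ex}

Consider a Duffing oscillator coupled to a bistable mode and driven by a nonlinear exosystem:
\begin{align*}
\dot z&=z-z^3+y, & \dot x_1&=x_2-w_3y,\\
\dot v&=(\sigma_1+\sigma_2v_1^2)\col(v_2,-v_1), & \dot x_2&=-w_1y-w_2y^3+w_4z\exp(y)+v_2+bu,
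\end{align*}
with $y=x_1$ and $e=y-v_1$. Let $w$ and $\sigma$ range over arbitrary known compact sets, let $b\in[\underline b,\bar b]$, and let $\|v(0)\|\le\bar v$. For $w_4=\sigma_2=0$ and $b=1$, the output obeys a sinusoidally forced Duffing equation, as in \cite{WGB}.

The norm of $v$ is constant, so Assumption~\ref{A1} holds. If $|z|\ge2+|y|$, then $z\dot z\le-z^2$. Hence Assumption~\ref{A2} holds with $\beta(\varsigma,t)=\varsigma\exp(-t)$ and $\gamma(\varsigma)=\varsigma+\bar v+2$. Theorem~\ref{main} gives one continuous periodic regulator that achieves $y(t)=v_1(t)$ after a finite time, for all these parameters and all initial states of the plant and the regulator.

The theorem of \cite{WGB} does not apply here. The exosystem is nonlinear when $\sigma_2\ne0$. At $v=0$, the zero dynamics have three equilibria and no oscillatory mode is excited.

\section{Conclusion}\label{sec:con}

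We considered smooth output-feedback systems of arbitrary relative degree, with parameters in a compact set and known positive bounds on the high-frequency gain. For these systems, a bounded exosystem and input-to-state practically stable inverse dynamics suffice for global finite-time regulation by a continuous, periodic, nonadaptive error feedback. The key step is to model the closed-loop transients on a window as well as the steady state. The result is an existence theorem, and we have not addressed the efficient computation of the maps $\chi_i$ and $\kappa$. We also leave open whether the periodic clock can be removed.

\end{document}
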